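# Unimodal Noise Models Closed Under Group Formation: Classification and Relation to Measures of Metacognition

Claude

*Autonomous unpublished manuscript*

**Keywords:** metacognition, metainformation, signal detection theory, group decisions, cue combination, characterization of distributions

## ABSTRACT

Signal detection theory describes a classifier by a noise distribution and a signal strength. Under normal or uniform noise, an optimally combined group of conditionally independent classifiers behaves like a single classifier with the same noise and a stronger signal. For binary labels and additive noise, we determine all unimodal densities with this closure property: They are the normal, the uniform, and the one-sided exponential densities. The proof needs no smoothness, moment, or log-concavity assumption. For symmetric unimodal noise and equally probable labels, we then show that two seemingly weaker requirements already force closure. First, group accuracy is a one-to-one function of a sum of individual scores only under normal or uniform noise. Second, if the density is also locally absolutely continuous inside its support, the accuracy of a group determines its transmitted information only in the same two cases. Consequently, among the measures that divide metainformation by its value under such a reference noise, exactly two assign the value 1 to all ideal groups with that noise: Dayan's normalized metainformation and the relative metainformation (RMI).

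## INTRODUCTION

Decisions often rest on several pieces of evidence. A committee pools the opinions of its members, and a single observer pools cues or successive glances. The result depends on how often each source is right (Type 1 performance) and on how well its confidence separates reliable from unreliable predictions (Type 2 performance).

Signal detection theory (SDT; Green & Swets, 1966) ties these two aspects together. Once a noise distribution is fixed, one number, the signal strength, determines both. With normal noise, the description extends to groups because squared sensitivities add. This rule is a standard benchmark for group decisions (Bahrami et al., 2010; Sorkin et al., 2001) and cue combination (Ernst & Banks, 2002). Its classical rival is probability summation (Pirenne, 1943). Normal noise also provides the reference against which metacognition is usually measured (Dayan, 2023; Maniscalco & Lau, 2012).

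Meyen et al. (2021, 2025) studied what remains when no noise distribution is assumed. They showed that accuracy leaves a wide range for the transmitted information and for group accuracy, and they proposed the relative metainformation, RMI, whose reference is uniform noise. They questioned whether normal noise deserves its special role. They also observed that groups with normal noise, and groups with uniform noise, can be represented by one classifier of the same kind.

We show that this observation comes close to characterizing the two distributions. Call a noise distribution *closed* if every optimally combined, conditionally independent group with that noise is equivalent to one classifier with that noise. For binary labels and additive noise with a unimodal density, we prove three results.

1. The closed distributions are exactly the normal, the uniform, and the one-sided exponential distributions (Theorem 2). This follows from a stronger statement about the groups formed from copies of a single classifier (Theorem 1).
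2. For symmetric noise and equally probable labels, group accuracy is a one-to-one function of a sum of individual scores exactly when the noise is normal or uniform. For any other such noise, groups of at most four members reveal the failure (Theorem 5).
3. If the density is in addition locally absolutely continuous inside its support, group accuracy determines group information exactly when the noise is normal or uniform (Theorem 6). This singles out RMI and the normalized metainformation of Dayan (2023) among all normalizations by such a reference noise (Corollary 7).

That the listed distributions are closed is elementary and known. Our contribution is the converse in each statement. We first fix the setting and give an example in which closure fails. We then present the three results in order and compare them with earlier characterizations. The longer proofs are in the supplement at the end.

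## SETTING AND NOTATION

A classifier predicts a label $Y$ from an observation, which has distribution $P_+$ if $Y=+1$ and $P_-$ if $Y=-1$. Its *log odds* are $\Lambda=\log(dP_+/dP_-)\in[-\infty,\infty]$. Logarithms are natural, except in the binary entropy $H_2$, which is measured in bit.

**Assumption 1 (Equally Probable Binary Labels).** $P(Y=+1)=P(Y=-1)=1/2$.

**Assumption 2 (Calibrated Bayes Responses).** The prediction is $\hat Y=\operatorname{sign}\Lambda$, with ties broken by a fair coin. The confidence is $C=1/(1+e^{-|\Lambda|})$.

**Assumption 3 (Ideal Groups).** The observations of group members are independent given $Y$, and the group combines them optimally by adding their log odds.

We write $A\otimes B$ for the group formed by classifiers $A$ and $B$, and $A^K$ for a group of $K$ copies of $A$. The members may equally be cues available to one observer.

### Log Odds Determine Performance

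Let $\Lambda_A\in(-\infty,\infty]$ denote the log odds of $A$ under $Y=+1$. Its distribution determines the one under $Y=-1$, because

$$P_-(\Lambda\in d\ell)=e^{-\ell}P_+(\Lambda\in d\ell)\quad\text{on }\mathbb R,$$

with the remaining mass at $-\infty$. In particular, $E[e^{-\Lambda_A}]\le1$.

Two classifiers are *equivalent*, $A\simeq B$, if $\Lambda_A$ and $\Lambda_B$ have the same distribution. This means that they have the same response distributions, or the same ROC curve. The performance measures are

$$\mathrm{acc}=E[C],\qquad \mathrm{info}=1-E[H_2(C)],\qquad \text{meta-}\mathcal I=H_2(\mathrm{acc})-E[H_2(C)].$$

We call $A$ *nontrivial* if $1/2<\mathrm{acc}(A)<1$. Groups of nontrivial classifiers are nontrivial, and $\mathrm{acc}(A^K)\to1$ whenever $\mathrm{acc}(A)>1/2$. For nontrivial classifiers, the measure of Meyen et al. (2025) is

$$\mathrm{RMI}=\frac{\text{meta-}\mathcal I}{H_2(\mathrm{acc})-2(1-\mathrm{acc})}.$$

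### Noise Classifiers

Let $N$ be a real random variable with density $f$ and distribution function $F$. The *noise classifier* $E_a$ with signal strength $a\ge0$ observes $N$ if $Y=-1$ and $N+a$ if $Y=+1$. Members with different noise levels are included, since rescaling the noise only changes $a$.

**Assumption 4 (Unimodal Noise).** For some point $m$, the density $f$ is nondecreasing on $(-\infty,m)$ and nonincreasing on $(m,\infty)$.

The density may be skewed, discontinuous, heavy-tailed, or unbounded at $m$. Let $(\alpha,\beta)$ be the interior of its support, let $D=\beta-\alpha\le\infty$, and put $V=-\log f$. Then

$$\Lambda_{E_a}=V(N+a)-V(N),\qquad \mathrm{acc}(E_a)=1-\frac12\int\min\{f(x),f(x+a)\}\,dx. \tag{1}$$

Thus $E_a$ is nontrivial exactly for $0<a<D$. Its accuracy is continuous in $a$ and takes every value in $(1/2,1)$.

An *$f$-group* is a group $E_{a_1}\otimes\dots\otimes E_{a_K}$ with $K\ge1$ and all $a_k\in(0,D)$. We write $\mathrm{acc}(a_1,\dots,a_K)$ for its accuracy. The noise is *closed* if, for all $a,b\in(0,D)$, there is a $c$ with $E_a\otimes E_b\simeq E_c$. By induction, every $f$-group is then equivalent to a single noise classifier.

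## A SIGNAL DETECTION EXAMPLE WITH LAPLACE NOISE

Table 1 lists three closed noise distributions. Each row follows from (1).

**Table 1.** Closed Noise Distributions

| Noise | Log odds of $E_a$ under $Y=+1$ | Strength $c$ of $E_a\otimes E_b$ |
|---|---|---|
| Standard normal | Normal with mean $a^2/2$ and variance $a^2$ | $\sqrt{a^2+b^2}$ |
| Uniform on $(0,1)$ | $\infty$ with probability $a$, otherwise $0$ | $1-(1-a)(1-b)$ |
| Standard exponential | The constant $a$ | $a+b$ |

*Note.* Shifting or rescaling the noise preserves closure. So does mirroring it, which amounts to exchanging the labels.

Now consider Laplace noise, $f(x)=e^{-|x|}/2$. Convolving the log odds in (1) gives the following error probabilities for one, two, and four members of strength $a$:

$$\frac{e^{-a/2}}2,\qquad \frac{e^{-a}(2+a)}4,\qquad \frac{e^{-2a}\left(8+10a+4a^2+\frac23a^3\right)}{16}.$$

Two members with accuracy 70% form a pair with accuracy 72.8%. A single Laplace classifier with a stronger signal can match this accuracy, but its confidence never exceeds 77.2%. The confidence of the pair reaches 88.5% on some trials and is exactly 50% on others.

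The difference matters in larger groups. Two of the pairs together reach an accuracy of 81.3%, whereas two of the equally accurate single classifiers reach only 76.2%. All members are ideal and share a known noise distribution, yet accuracy does not tell us what a team is worth as a partner. We now show that this is the typical situation.

## CLASSIFICATION OF CLOSED NOISE

### Groups of Copies of One Classifier

We start with less than closure. We fix one classifier and ask only that its own groups can be described by a common noise distribution.

**Theorem 1.** (*Classifiers whose groups share one noise distribution*) Under Assumptions 1–4, let $A$ be nontrivial, and suppose that for every $K\ge1$ there is an $a_K>0$ with $A^K\simeq E_{a_K}$.

1. If the support of $f$ is unbounded to the right, then $f$ is a normal density or $\Lambda_A$ is almost surely constant.
2. If the support of $f$ is bounded, then $\Lambda_A\in\{0,\infty\}$ almost surely.

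The remaining case reduces to the first by mirroring. Hence $A$ is equivalent to a classifier with normal, uniform, exponential, or mirrored exponential noise.

The two parts are proved in Supplements A and B.

For unbounded support, the log odds of a large group are a sum of many independent terms. They are also, up to a term of bounded order, a monotone function of a single noise draw. We show that these two descriptions force a finite variance. The central limit theorem then yields a functional equation for $F$, whose only solutions are normal.

For bounded support, the width of the overlap between the two observation distributions must shrink to zero as the group grows. We show that graded evidence within the overlap would make the successive reductions in width at least as large as the terms of a harmonic series. This is impossible because the initial width is finite.

### Groups With Arbitrary Signal Strengths

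**Theorem 2.** (*Closed noise distributions*) Under Assumptions 1–4, the noise is closed if and only if it is normal, uniform, or exponential, up to location, scale, and mirroring.

*Proof.* Table 1 gives one direction. For the other, suppose that the noise is closed and not normal. Theorem 1 applies to $A=E_a$ for every $a\in(0,D)$.

If the support is bounded, then for every such $a$ we have $V(x+a)=V(x)$ for almost every $x\in(\alpha,\beta-a)$. By Fubini's theorem, $V(x)=V(y)$ for almost every pair of points in the support. The noise is therefore uniform.

Otherwise, we may assume $\beta=\infty$. For every $a>0$ there is then a constant $g(a)$ with $V(x+a)-V(x)=g(a)$ for almost every $x>\alpha$. The function $g$ is additive and nonnegative, so $g(a)=\lambda a$ for some $\lambda\geq 0$. By Fubini's theorem, $V(x)-\lambda x$ is almost everywhere constant on $(\alpha,\infty)$. Integrability of $f$ forces $\lambda>0$ and $\alpha>-\infty$. The noise is therefore exponential. ∎

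Without a restriction on the shape of the noise, Theorem 1 is false.

**Proposition 3.** (*Unimodality cannot be dropped from Theorem 1*) Let $A$ be any classifier with finitely many responses that is certain ($C=1$) with probability $3/4$ under each label. There are a density $f$ and strengths $a_K$ with $A^K\simeq E_{a_K}$ for all $K$.

*Proof.* Assign to each uncertain response of $A^K$ its own subinterval of $(0,1)$. Represent the probabilities of these responses under $Y=\pm1$ by step functions $u_K^\pm$, each of mass $4^{-K}$.

Let $f$ consist of a translate of $u_K^+$ on $(4^{2K},4^{2K}+1)$ and a translate of $u_K^-$ on $(4^{2K+1},4^{2K+1}+1)$ for every $K\ge1$. Spread the remaining mass $1/3$ over $(4,5)$. Put $a_K=4^{2K+1}-4^{2K}$. The differences $4^i-4^j$ with $i>j$ are distinct integers, so a shift by $a_K$ aligns $u_K^+$ with $u_K^-$ and creates no other overlap. By (1), $E_{a_K}\simeq A^K$. ∎

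## SUMMATION LAWS FOR GROUP ACCURACY

Closure concerns entire response distributions. Many experiments record only accuracy, so one might hope that further noise distributions admit a combination rule for accuracy alone. For symmetric noise, they do not.

**Assumption 5 (Symmetric Noise).** $f(x)=f(-x)$.

Call a classifier *symmetric* if $-\Lambda$ under $Y=-1$ has the same distribution as $\Lambda$ under $Y=+1$. Under Assumption 5, all $f$-groups are symmetric. Given $Y=+1$ and the confidence $C$, the log odds of a symmetric classifier are $\pm\log\frac C{1-C}$ with probabilities $C$ and $1-C$. A symmetric classifier $A$ is thus determined, up to equivalence, by the distribution function $F_A$ of its confidence.

The next proposition combines two familiar facts: A pair follows its more confident member (cf. Koriat, 2012), and the energy distance on the line is a squared distance between distribution functions (Székely & Rizzo, 2013).

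**Proposition 4.** (*Three accuracies detect any difference in confidence*) Under Assumptions 1–3, symmetric classifiers $A$ and $B$ satisfy

$$2\,\mathrm{acc}(A\otimes B)-\mathrm{acc}(A\otimes A)-\mathrm{acc}(B\otimes B)=\int_{1/2}^1\big(F_A(u)-F_B(u)\big)^2du .$$

*Proof.* By symmetry, we may condition on $Y=+1$. If $C_A>C_B$, the sum of the log odds has the sign of $\Lambda_A$, so the pair is correct with probability $C_A$. If $C_A=C_B=u$, it is correct with probability $u^2+u(1-u)=u$. Therefore

$$\mathrm{acc}(A\otimes B)=E[\max\{C_A,C_B\}]=1-\int_{1/2}^1F_A(u)F_B(u)\,du .$$

Applying this formula to all three pairs gives the claim. ∎

**Theorem 5.** (*Only two summation laws*) Under Assumptions 1–5, the following statements are equivalent.

(a) The noise is normal or uniform.

(b) There are a real function $t$ and a one-to-one function $\Psi$ such that every $f$-group has accuracy $\Psi\big(t(a_1)+\dots+t(a_K)\big)$.

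(c) Any two equally accurate $f$-groups with at most three members each remain equally accurate when the same further member $E_b$, $b\in(0,D)$, joins both.

*Proof.* Assume (a). For standard normal noise, take $t(a)=a^2$ and $\Psi(t)=\Phi(\sqrt t/2)$, where $\Phi$ is the standard normal distribution function. For uniform noise of width 1, take $t(a)=-\log(1-a)$ and $\Psi(t)=1-e^{-t}/2$. This gives (b).

Statement (b) implies (c), because equal accuracies mean equal sums of scores.

Assume (c), and fix $a,b\in(0,D)$. Choose $c$ with $\mathrm{acc}(a,b)=\mathrm{acc}(c)$. Adding a member of strength $c$ to both sides gives

$$\mathrm{acc}(a,b,c)=\mathrm{acc}(c,c).$$

Adding instead a member of strength $a$ and then one of strength $b$ gives

$$\mathrm{acc}(a,b,a,b)=\mathrm{acc}(a,b,c).$$

For $A=E_a\otimes E_b$ and $B=E_c$, the three accuracies in Proposition 4 therefore coincide. Hence $F_A=F_B$ and $A\simeq B$, so the noise is closed. Theorem 2 and symmetry give (a). ∎

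The two laws in the proof are quadratic summation and probability summation. A nonlinear relation between physical stimulus and signal strength only reparametrizes $t$, so it does not admit further noise distributions.

Symmetry is needed in Theorem 5. For any nonincreasing density on $(0,\infty)$, the group error is $\frac12\prod_kP(N>a_k)$, and (b) holds.

## ACCURACY-INFORMATION AMBIGUITY UNDER KNOWN NOISE

### When Accuracy Determines Information

Meyen et al. (2025) represent classifiers as points in the plane of accuracy and transmitted information. The classifiers with a given symmetric noise trace a curve in this plane. Requiring that groups stay on the curve compares only two numbers and says nothing explicit about the rest of the confidence distribution. Under a regularity condition, it nevertheless forces closure.

**Assumption 6 (Regular Noise).** The density $f$ is absolutely continuous on every compact subinterval of $(\alpha,\beta)$.

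Normal, uniform, logistic, Laplace, triangular, Student, and Cauchy noise all satisfy Assumptions 4–6.

**Theorem 6.** (*Accuracy determines information for only two noise distributions*) Under Assumptions 1–6, the following statements are equivalent.

(a) The noise is normal or uniform.

(b) Any two $f$-groups with equal accuracy transmit equal information.

The proof is in Supplement C. It writes accuracy and information as two weighted integrals of a transform that is multiplicative over group members. Comparing large groups of exactly equal accuracy shows, one Taylor coefficient at a time, that the logarithms of the transforms of all $E_a$ are proportional. This implies closure.

### Two Consistent Normalizations of Metainformation

Each noise satisfying Assumptions 4–6 defines a measure of Type 2 performance for nontrivial symmetric classifiers:

$$M_f(A)=\frac{\text{meta-}\mathcal I(A)}{\text{meta-}\mathcal I(E_c)},\qquad\text{where } \mathrm{acc}(E_c)=\mathrm{acc}(A).$$

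The strength $c$ is unique because $\mathrm{acc}(E_c)=F(c/2)$. Observations near $c/2$ produce confidence ratings near 50%, so the confidence of $E_c$ is not constant and the denominator is positive.

With normal noise, $M_f$ is the measure $\text{meta-}\mathcal I_1^r$ of Dayan (2023). With uniform noise, it is RMI. The value 1 is meant to identify an ideal observer with the reference noise. We call $M_f$ *consistent* if it keeps this value when such an observer pools several observations, that is, if $M_f=1$ for all $f$-groups.

**Corollary 7.** (*Consistent normalizations*) Under Assumptions 1–6, $M_f$ is consistent if and only if the noise is normal or uniform. The consistent measures of this form are therefore $\text{meta-}\mathcal I_1^r$ and RMI.

*Proof.* At fixed accuracy, metainformation and information differ by a constant. Every $f$-group has the accuracy of some $E_c$, which is itself an $f$-group. Consistency is therefore equivalent to statement (b) of Theorem 6. ∎

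## DISCUSSION

The usual argument for normal noise is mechanistic: Many small disturbances add up. Our results give an argument that does not refer to a mechanism. Among symmetric unimodal densities, only normal and uniform noise describe an ideal observer in the same way however many observations are pooled. Of the two, only normal noise produces confidence ratings strictly between guessing and certainty.

This addresses the question of Meyen et al. (2025) about the proper reference for Type 2 performance. Under the assumptions of Corollary 7, consistency supports both the traditional reference and theirs, and it excludes every other. With logistic or Laplace noise as the reference, some ideal observers would appear to change in metacognitive efficiency merely because they received more observations.

### Relation to Earlier Characterizations

Pólya (1923) characterized the normal distribution by stability under the addition of observations. Our groups add log odds, which leads to a different list. Cauchy noise is stable but not closed, and uniform noise is closed but not stable. Ferguson (1962) showed that the location families forming one-parameter exponential families are the normal and log-gamma families. That list also differs from ours, because the shape of log-gamma noise changes under pooling. In psychology, the closest analogue is due to Yellott (1977), who characterized Gumbel noise by the invariance of choice probabilities when alternatives are replicated.

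Families of classifiers that are closed under group formation are plentiful if additive noise is not required. They arise from infinitely divisible experiments (Janssen et al., 1985), recently studied in differential privacy by Pandey et al. (2025), and they include Poisson counting models. Theorem 2 identifies those generated by one additive unimodal noise. Mu et al. (2021) characterized when large groups of one classifier dominate those of another, which is a question of order and not of representation.

In the privacy literature, groups correspond to compositions of mechanisms. Dong et al. (2022) gave the composition rules for the normal and uniform cases, and Awan and Dong (2022) highlighted the divisibility properties that the two share. Theorem 2 supplies a converse: Apart from one-sided exponential noise, no other unimodal density generates a family of trade-off functions that is closed under composition. We are not aware of an earlier classification of this kind.

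### Limiting Assumptions

Our results concern ideal groups, two labels, and one-dimensional noise that is the same under both labels. They do not cover unequal-variance models, dependent members, or miscalibrated confidence. We have not classified closed multimodal densities, and we do not know whether Theorem 6 holds without Assumption 6.

The theorems are statements about exact identities. The deviation is substantial in the Laplace example, but it may be small for noise close to normal. Proposition 4 offers a way to measure it from the accuracies of groups with two, three, and four members.

### Conclusion

Closure under group formation holds for exactly three kinds of additive unimodal noise. Under symmetry two remain, and they yield the two classical summation laws. Under the additional regularity assumption, they are also the only reference noises that give a consistent normalization of metainformation.

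## SUPPLEMENT

### A. Proof of Theorem 1 for Unbounded Support

Let $\beta=\infty$, and translate the noise so that $m=0$. Then $V$ is finite and nondecreasing on $(0,\infty)$. Assume that $\Lambda_A$ is not constant. We show that $N$ is normal.

The variable

$$S_K=V(N+a_K)-V(N)$$

is almost surely finite and is distributed as a sum of $K$ independent copies of $\Lambda_A$. Sums of independent, identically distributed, nonconstant real variables spread out (Petrov, 1995, Chapter 2): For every $M>0$,

$$\sup_v P(|S_K-v|\le M)\to0. \tag{2}$$

Consequently, adding to $S_K$ a finite variable $Z$ with a fixed distribution has a vanishing effect on its distribution function, even if $Z$ depends on $S_K$. Indeed, both $P(S_K+Z\le v)$ and $P(S_K+Z<v)$ differ from $P(S_K\le v)$ by at most $P(|Z|>M)+P(|S_K-v|\le M)$.

**Step 1: The sum reproduces the noise distribution.** By (1), $1-\mathrm{acc}(E_a)\ge P(N>a)/2$. Since $\mathrm{acc}(A^K)\to1$, we have $a_K\to\infty$.

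Put $U_K=V(N+a_K)=S_K+V(N)$. On the event $\{N+a_K>0\}$, whose probability tends to 1, every $z>0$ satisfies

$$U_K<V(z)\ \Longrightarrow\ N\le z-a_K\ \Longrightarrow\ U_K\le V(z).$$

The remark after (2), with $Z=V(N)$, gives

$$\sup_{z>0}\big|P(S_K\le V(z))-F(z-a_K)\big|\to0. \tag{3}$$

**Step 2: The right tail of $f$ falls steeply.** By the same remark, the distribution functions of $S_K$ and $S_{K+1}$ are uniformly close for large $K$. Applying (3) to both at $z=a_K+1$ gives $F(1+a_K-a_{K+1})\to F(1)$. Since $F$ is strictly increasing near 1, we obtain $a_{K+1}-a_K\to0$.

Let $K(z)$ be the first index with $a_K\ge z$. As $z\to\infty$, we have $K(z)\to\infty$ and $a_{K(z)}-z\to0$. Thus (3) yields

$$P\big(S_{K(z)}\le V(z+x)\big)\to F(x)\qquad\text{for every }x\in\mathbb R. \tag{4}$$

For $\delta>0$, the probability that $S_{K(z)}$ lies in $(V(z),V(z+\delta)]$ therefore tends to $F(\delta)-F(0)>0$. By (2),

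$$V(z+\delta)-V(z)\to\infty\qquad\text{for every }\delta>0. \tag{5}$$

**Step 3: The variance of $\Lambda_A$ is finite.** The lower tail satisfies $P(\Lambda_A<-v)\le e^{-v}$, since $E[e^{-\Lambda_A}]\le1$. For the upper tail, write $T_K(v)=P(S_K>v)$.

Choose $c>0$ with $P(|\Lambda_A|\le c)\ge0.9$. Among four independent copies of $\Lambda_A$, consider the four events that one given copy exceeds $v$ while the other three lie in $[-c,c]$. For $v>c$ these events are disjoint, so

$$T_4(v-3c)\ge4\cdot0.9^3\,T_1(v)\ge2T_1(v). \tag{6}$$

Choose $n\ge2$ with $\delta=a_{4n}-a_4>0$. By (5), there is an $R>\delta$ with $f(x-\delta)\ge12n^4f(x)$ for all $x>R$. For these $x$,

$$V\big((x-\delta)+a_{4n}\big)-V(x-\delta)\ge V(x+a_4)-V(x).$$

Integration over $x>R$ and a union bound give

$$12n^4\,P(S_4>v,\ N>R)\le T_{4n}(v)\le n\,T_4(v/n). \tag{7}$$

On $\{N\le R\}$, almost surely either $N+a_4<0$, in which case $S_4\le0$, or $V(N+a_4)\le V(R+a_4)$. For $v>0$ it follows that

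$$P(S_4>v,\ N\le R)\le P\big(-V(N)>v-V(R+a_4)\big).$$

The density is bounded on $(-\infty,-a_1/2]$. For large $u$, the event $-V(N)>u$ therefore implies $N>-a_1/2$, and hence $S_1>u+V(a_1/2)$. Together with (6), this bounds the last probability by $\frac12T_4(v-c')$ for some constant $c'\ge0$ and all large $v$. Combining this with (7), we get

$$T_4(v)\le\frac12T_4(v-c')+\frac1{12n^3}T_4(v/n)\qquad\text{for all large }v.$$

Put $Q(v)=\sup_{0\le u\le v}u^3T_4(u)$. Choose $v_0>c'$ so large that, for $v\ge v_0$, the last inequality holds and $(v/(v-c'))^3\le3/2$. Then

$$v^3T_4(v)\le\left(\tfrac34+\tfrac1{12}\right)Q(v)=\tfrac56Q(v)\qquad(v\ge v_0).$$

It follows that $Q(v)\le\max\{Q(v_0),\frac56Q(v)\}$, so $Q$ is bounded. Thus $T_4(v)=O(v^{-3})$, and by (6) the same holds for $T_1$. The variance of $\Lambda_A$ is finite.

**Step 4: A functional equation for $F$.** This step is a convergence-of-types argument. The function $q=\Phi^{-1}\circ F$ is a continuous increasing bijection from $(\alpha,\infty)$ onto $\mathbb R$. Let $\mu(z)$ and $\sigma(z)>0$ be the mean and standard deviation of $S_{K(z)}$. The central limit theorem and (4) give

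$$q_z(x):=\frac{V(z+x)-\mu(z)}{\sigma(z)}\to q(x)\qquad\text{for every }x>\alpha.$$

Fix $y>0$. By definition, $q_z(x+y)=r_z\,q_{z+y}(x)+b_z$ with coefficients that do not depend on $x$. Evaluation at two different values of $x$ shows that $r_z$ and $b_z$ converge to limits $r>0$ and $b$. Hence

$$q(x+y)=r\,q(x)+b\qquad\text{for all }x>\alpha.$$

If $\alpha$ were finite, letting $x\downarrow\alpha$ would send the right side, but not the left side, to $-\infty$. So $\alpha=-\infty$. If $r\ne1$, the point $x$ with $q(x)=b/(1-r)$ would satisfy $q(x+y)=q(x)$, which is impossible. So $r=1$.

Thus $q(x+y)-q(x)$ does not depend on $x$, for any $y>0$. A continuous function with this property is affine. Therefore $F=\Phi\circ q$ is a normal distribution function. ∎

### B. Proof of Theorem 1 for Bounded Support

We need a fact about heavy tails. Without the shift $c$, it is due to Foss and Korshunov (2007) for two summands and to Denisov et al. (2008) in general. We include a short proof using their test-function method, which builds on Rudin (1973).

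**Lemma 8.** (*Tails of heavy-tailed sums*) Let $n\ge2$, and let $\xi_1,\dots,\xi_n$ be independent copies of a real variable $\xi$ with $E[e^{\theta\xi}]=\infty$ for all $\theta>0$. Suppose that, for some $r>0$ and $c\in\mathbb R$,

$$P(\xi_1+\dots+\xi_n>v)\ge r\,P(\xi>v+c)\qquad\text{for all large }v.$$

Then $r\le n$.

*Proof.* Put $\zeta_i=\max\{\xi_i+c/(n-1),0\}$ and $Z=\zeta_1+\dots+\zeta_n$. The hypothesis gives a $u_0>0$ with $P(Z>u)\ge rP(\zeta_1>u)$ for all $u\ge u_0$.

Fix $\theta,\eta>0$, and let $g(u)=e^{\theta\min\{u,b\}}-1$. As $b$ runs from 0 to $\infty$, $E[g(\zeta_1)]$ increases continuously from 0 to $\infty$. Choose $b$ so that it equals $\eta$. Since $1+g(Z)\le\prod_i(1+g(\zeta_i))$,

$$(1+\eta)^n-1\ge E[g(Z)]=\int_0^b\theta e^{\theta u}P(Z>u)\,du\ge r\big(\eta-(e^{\theta u_0}-1)\big).$$

Let $\theta\to0$, divide by $\eta$, and let $\eta\to0$. ∎

We now prove part 2 of Theorem 1. Rescale so that $(\alpha,\beta)=(0,1)$. Put $\varepsilon_K=1-a_K\in(0,1)$ and $G(\varepsilon)=P(N>1-\varepsilon)$. Let $\rho_\pm$ be the probability that the log odds of $A$ are finite under $Y=\pm1$. A group has finite log odds exactly when all its members do, so

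$$F(\varepsilon_K)=\rho_+^K,\qquad G(\varepsilon_K)=\rho_-^K. \tag{8}$$

In particular, $0<\rho_\pm<1$, and $\varepsilon_K$ decreases strictly to 0.

Let $\tilde A$ be the classifier obtained by conditioning both observation distributions of $A$ on finite log odds. Conditioning in this way commutes with group formation. Hence $\tilde A^K$ is equivalent to the classifier with densities

$$p_K^+(x)=\frac{f(x)}{\rho_+^K},\qquad p_K^-(x)=\frac{f(x+a_K)}{\rho_-^K},\qquad 0<x<\varepsilon_K.$$

**Step 1: The claim holds if $\mathrm{acc}(\tilde A)=1/2$.** In this case $p_K^+=p_K^-$ almost everywhere. With $\lambda=\log(\rho_+/\rho_-)$, this reads

$$V(x+a_K)-V(x)=K\lambda\qquad\text{for almost every }x\in(0,\varepsilon_K).$$

The function $V$ is bounded on compact subsets of $(0,1)\setminus\{m\}$. Choose one $K$ for which neither $a_K$ nor $\varepsilon_K$ equals $m$. Taking $x$ near 0 shows that $V$ is essentially bounded near 0. Taking $x$ near $\varepsilon_K$ shows the same near 1.

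Now let $K\to\infty$ in the identity. Its left side stays bounded, so $\lambda=0$. The case $K=1$ gives $\Lambda_A\in\{0,\infty\}$, as claimed.

It remains to exclude $\mathrm{acc}(\tilde A)>1/2$. In that case $\mathrm{acc}(\tilde A^K)\to1$, which means

$$\omega_K:=\int_0^{\varepsilon_K}\min\{p_K^+,p_K^-\}\,dx\to0. \tag{9}$$

We assume (9) from now on and derive a contradiction.

**Step 2: The mode is interior.** Otherwise, after mirroring if necessary, $f$ is nonincreasing on $(0,1)$. Then $F$ is concave and $G$ is convex, so (8) gives

$$\rho_-\varepsilon_K\le\varepsilon_{K+1}\le\rho_+\varepsilon_K.$$

Put $\eta=\min\{\rho_-,1-\rho_+\}$. The density $p_K^+$ has mass $1-\rho_+$ on $(\varepsilon_{K+1},\varepsilon_K)$, and $p_K^-$ has mass $\rho_-$ on $(\varepsilon_K-\varepsilon_{K+1},\varepsilon_K)$. Both intervals lie to the right of $\eta\varepsilon_K$. Both densities are nonincreasing, so both are at least $\eta/\varepsilon_K$ on $(0,\eta\varepsilon_K)$. This gives $\omega_K\ge\eta^2$, contrary to (9).

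Hence $0<m<1$. Fix $k$ with $\varepsilon_k<\min\{m,1-m\}$. For $K\ge k$, the density $p_K^+$ is nondecreasing and $p_K^-$ is nonincreasing.

**Step 3: The function $V$ has a heavy tail at the right endpoint.** Suppose that $K\ge k$ and $\varepsilon_{K+j}\le\varepsilon_K/3$. By (8), $p_K^+$ has mass at least $\rho_+^j$ on the left third of $(0,\varepsilon_K)$, and $p_K^-$ has mass at least $\rho_-^j$ on the right third. By monotonicity, the middle third then contributes at least $\min\{\rho_+,\rho_-\}^j$ to $\omega_K$.

For each fixed $j$, (9) thus implies $\varepsilon_{K+j}>\varepsilon_K/3$ for all large $K$. Hence $\limsup_K K^{-1}\log(1/\varepsilon_K)\le(\log3)/j$ for every $j$, and so

$$\log(1/\varepsilon_K)=o(K).$$

Let $w(v)$ be the length of the set $\{y\in(0,1-m):V(1-y)>v\}$. This set is empty or an interval with left endpoint 0, and $w(v)\to0$ as $v\to\infty$.

For $K\ge k$ and $y<\varepsilon_K/2$, monotonicity and (8) give $f(1-y)\le2\rho_-^K/\varepsilon_K$. For large $K$ we conclude that

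$$w\left(\tfrac K2\log\tfrac1{\rho_-}\right)\ge\frac{\varepsilon_K}2=e^{-o(K)}.$$

Therefore

$$\limsup_{v\to\infty}e^{\theta v}w(v)=\infty\qquad\text{for every }\theta>0. \tag{10}$$

**Step 4: The overlap would have to be infinitely wide.** For $K\ge k$, let $\tilde T_K(v)$ be the probability that $\Lambda_{A^K}>v$, given that $\Lambda_{A^K}$ is finite. Substituting $N=\varepsilon_K-y$ in (1) gives

$$\tilde T_K(v)=\rho_+^{-K}\int_0^{\varepsilon_K}f(\varepsilon_K-y)\,\mathbf 1\{V(1-y)+\log f(\varepsilon_K-y)>v\}\,dy.$$

Let $f_K\in(0,\infty)$ be the left limit of $f$ at $\varepsilon_K$, and put $r_K=f_K/\rho_+^K$. We have $f(\varepsilon_K-y)\le f_K$ for all $y>0$, and $f(\varepsilon_K-y)\ge f_K/2$ for small $y>0$. Since $w(v)\to0$, for each fixed $K\geq k$ and all large $v$,

$$\frac{r_K}2\,w\big(v-\log(f_K/2)\big)\le\tilde T_K(v)\le r_K\,w(v-\log f_K). \tag{11}$$

Let $\xi$ have tail function $\tilde T_k$. By (10), (11), and Markov's inequality, $E[e^{\theta\xi}]=\infty$ for all $\theta>0$. A sum of $n$ independent copies of $\xi$ has tail function $\tilde T_{nk}$. By (11), for all large $v$,

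$$\tilde T_{nk}(v)\ge\frac{r_{nk}}{2r_k}\,\tilde T_k\big(v+\log(2f_k/f_{nk})\big).$$

Lemma 8 gives $r_{nk}\le2nr_k$ for all $n\ge2$.

On the other hand, (8) and monotonicity give

$$\rho_+^{nk}(1-\rho_+^k)=F(\varepsilon_{nk})-F(\varepsilon_{(n+1)k})\le f_{nk}\,(\varepsilon_{nk}-\varepsilon_{(n+1)k}).$$

Consequently,

$$\varepsilon_{nk}-\varepsilon_{(n+1)k}\ge\frac{1-\rho_+^k}{r_{nk}}\ge\frac{1-\rho_+^k}{2r_k}\cdot\frac1n\qquad(n\ge2).$$

The left sides sum to at most 1, while the right sides have an infinite sum. This contradiction proves part 2.

For the last sentence of Theorem 1, note that a constant $\Lambda_A$ is positive, because $E[e^{-\Lambda_A}]\le1$ and $A$ is nontrivial. Each possible distribution of $\Lambda_A$ therefore appears in Table 1. ∎

### C. Proof of Theorem 6

If the noise is normal or uniform, every $f$-group is equivalent to some $E_c$, and its accuracy determines $c$. This proves that (a) implies (b). We now assume (b) and show that the noise is closed.

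**Step 1: Accuracy and information as integrals of one transform.** For a symmetric classifier $A$, the finite measure $\nu_A(d\ell)=e^{-\ell/2}P(\Lambda_A\in d\ell)$ on $\mathbb R$ is symmetric about 0. Put

$$h_A(\tau)=\int e^{i\tau\ell}\,\nu_A(d\ell).$$

This is a form of the Hellinger transform (Torgersen, 1991). Similar Fourier representations are used in coding theory (Richardson & Urbanke, 2008).

The function $h_A$ is real and even on $\mathbb R$, determines $A$ up to equivalence, and satisfies $h_{A\otimes B}=h_Ah_B$. Since $E[e^{-s\Lambda_A}]\le1$ for $0<s<1$, it is analytic with modulus at most 1 on the strip $|\operatorname{Im}\tau|<1/2$.

Let $H=(1-\mathrm{info})\log2$ be the conditional entropy of the label in natural units. Then

$$1-\mathrm{acc}=\frac12\int e^{-|\ell|/2}\,\nu_A(d\ell),\qquad H=\int e^{\ell/2}\log(1+e^{-\ell})\,\nu_A(d\ell).$$

The two integrands have the Fourier transforms

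$$\frac4{1+4\tau^2}\qquad\text{and}\qquad\frac{\pi}{(\frac12+i\tau)\cosh\pi\tau}.$$

The second follows from $\int_0^\infty x^{-s-1}\log(1+x)\,dx=\pi/(s\sin\pi s)$ at $s=\frac12+i\tau$. Fourier inversion and the evenness of $h_A$ give

$$I_0(A):=\pi(1-\mathrm{acc})=\int h_A\kappa_0\,d\tau,\qquad I_1(A):=\pi(1-\mathrm{acc})-H=\int h_A\kappa_1\,d\tau,$$

where

$$\kappa_0(\tau)=\frac1{1+4\tau^2},\qquad \kappa_1(\tau)=\frac{1-1/\cosh\pi\tau}{1+4\tau^2}.$$

Both weights are nonnegative and integrable. As $\tau\to0$, $\kappa_j(\tau)$ is asymptotic to a positive multiple of $\tau^{2j}$. Statement (b) says that $f$-groups with equal $I_0$ have equal $I_1$.

**Step 2: The transforms of single members.** Write $h_a=h_{E_a}$ and

$$t_a=-\log h_a(0)=-\log\int\sqrt{f(x)f(x+a)}\,dx.$$

The function $t_a$ is continuous on $[0,D)$, vanishes only at $a=0$, and tends to $\infty$ as $a\to D$. For $a\in(0,D)$, define near $\tau=0$ the even analytic function

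$$\psi_a(\tau)=-\frac1{t_a}\log\frac{h_a(\tau)}{h_a(0)}=\frac{v_a}2\tau^2+\cdots .$$

Here $t_av_a$ is the variance of the normalized measure $\nu_{E_a}$. If $v_a=0$, then $h_a$ is constant and $\psi_a\equiv0$.

If $v_a>0$, the function $g(x)=V(x+a)-V(x)$ is nonconstant on $(\alpha,\beta-a)$. It is locally absolutely continuous by Assumption 6, so $g'\ne0$ on a set of positive measure. The derivative of an absolutely continuous function vanishes almost everywhere on the preimage of any null set (Serrin & Varberg, 1969). Hence $\nu_{E_a}$ has a nonzero absolutely continuous part. By the Riemann–Lebesgue lemma and continuity,

$$\sup_{|\tau|\ge\delta}|h_a(\tau)|<h_a(0)\qquad\text{for every }\delta>0. \tag{12}$$

We claim that all $\psi_a$ have the same Taylor series. Suppose not. Let $2k\ge2$ be the lowest order at which any two of them differ, and choose $a,a'$ such that $\psi_a$ and $\psi_{a'}$ differ at that order. They cannot both vanish identically, so we may assume $v_a>0$.

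**Step 3: Two large groups of equal accuracy.** Put $B_n=E_{a'}^n$. Let $K$ be the largest integer with $\mathrm{acc}(E_a^K)\le\mathrm{acc}(B_n)$. As $n\to\infty$, also $K\to\infty$.

The accuracy of $E_a^K\otimes E_b$ is continuous in $b$. We can therefore choose $b\in[0,a]$ such that $A_n=E_a^K\otimes E_b$ has exactly the accuracy of $B_n$. If $b=0$, the last member is omitted. By (b),

$$I_j(A_n)=I_j(B_n)\qquad(j=0,1). \tag{13}$$

Put $s=Kt_a+t_b$ and $t=nt_{a'}$. Both tend to infinity with $n$.

The values $h_b(0)$, $b\in[0,a]$, are bounded away from 0, and $|h_b|\le1$ on the strip. By Cauchy's estimates, the functions $\log h_b$ are analytic and uniformly bounded on a common disc around 0. By the minimality of $k$, the function $\log h_b+t_b(1+\psi_a)$ vanishes at 0 to order at least $2k$. Hence, for some $\delta>0$,

$$h_b(\tau)=e^{-t_b(1+\psi_a(\tau))}\big(1+O(\tau^{2k})\big) \tag{14}$$

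uniformly in $b\in[0,a]$ and $|\tau|\le\delta$. Decrease $\delta$ so that, for $c\in\{a,a'\}$, the function $\psi_c$ is defined on $[-\delta,\delta]$ and satisfies $v_c\tau^2/4\le\psi_c(\tau)\le v_c\tau^2$ there.

For $c\in\{a,a'\}$ with $v_c>0$, define

$$J_j^c(u)=\int_{-\delta}^{\delta}e^{-u\psi_c(\tau)}\kappa_j(\tau)\,d\tau.$$

Substitute $\tau=x/\sqrt{uv_c}$ and apply dominated convergence. As $u\to\infty$, for every integer $r\ge1$,

$$J_j^c(u)\sim d_j\,(uv_c)^{-j-1/2},\qquad \frac1{J_j^c(u)}\int_{-\delta}^{\delta}\tau^{2r}e^{-u\psi_c}\kappa_j\,d\tau\sim\frac{(2r+2j-1)!!}{(uv_c)^r}. \tag{15}$$

The constants $d_j>0$ do not depend on $c$, and $(2r-1)!!=1\cdot3\cdots(2r-1)$.

By (12), the region $|\tau|>\delta$ contributes an exponentially small amount to $e^sI_j(A_n)$. With (14) and (15), we obtain

$$I_j(A_n)=e^{-s}J_j^a(s)\big(1+O(s^{-k})\big).$$

In particular, $I_1(A_n)/I_0(A_n)\to0$. If $v_{a'}$ were 0, then $h_{B_n}$ would be constant in $\tau$, and $I_1(B_n)/I_0(B_n)$ would be a fixed positive number. This contradicts (13), so $v_{a'}>0$.

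Now (12) applies to $a'$ as well and gives $I_j(B_n)=e^{-t}J_j^{a'}(t)(1+O(t^{-k}))$. Taking logarithms in (13), we find

$$s-t=\log J_j^a(s)-\log J_j^{a'}(t)+O(s^{-k}+t^{-k})\qquad(j=0,1). \tag{16}$$

By (15), $s-t=O(\log s+\log t)$, so $s/t\to1$.

**Step 4: The two equations in (16) are incompatible.** If $k=1$, then $v_a\ne v_{a'}$. Equations (15) and (16) give

$$s-t\to\left(j+\tfrac12\right)\log\frac{v_{a'}}{v_a}$$

for both $j=0$ and $j=1$, which is impossible.

If $k\ge2$, then $v_a=v_{a'}=:v$, and $\psi_{a'}-\psi_a=\gamma\tau^{2k}+O(\tau^{2k+2})$ with $\gamma\ne0$. By the mean value theorem,

$$e^{-t\psi_a}-e^{-t\psi_{a'}}=t(\psi_{a'}-\psi_a)\,e^{-t\chi}$$

for a value $\chi$ between $\psi_a(\tau)$ and $\psi_{a'}(\tau)$. Integrate against $\kappa_j$, use the same substitution and dominated convergence, and divide by $J_j^a(t)$. The quotient tends to 0, and we get

$$\log J_j^a(t)-\log J_j^{a'}(t)\sim\gamma\,(2k+2j-1)!!\;v^{-k}\,t^{1-k}.$$

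Moreover, (15) with $r=1$ shows that the derivative of $\log J_j^a(u)$ is $O(1/u)$. Since $s/t\to1$,

$$\log J_j^a(s)-\log J_j^a(t)=O(|s-t|/t).$$

Inserting both estimates into (16) yields

$$t^{k-1}(s-t)\to\gamma\,(2k+2j-1)!!\;v^{-k}\qquad(j=0,1).$$

The two limits are nonzero and differ by the factor $2k+1$. This is again impossible, which proves the claim of Step 2.

**Step 5: Closure.** All $\psi_a$ thus agree near 0 with one function $\psi$, so $h_a=e^{-t_a(1+\psi)}$ near 0. Given $a,b\in(0,D)$, choose $c$ with $t_c=t_a+t_b$. Then $h_ah_b=h_c$ near 0, and by analyticity on the whole strip. Hence $E_a\otimes E_b\simeq E_c$, and the noise is closed. By Theorem 2 and symmetry, it is normal or uniform. ∎
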